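\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Auto-Conditioned Matching Pursuit without Bounded Level Sets:\\ The $1-1/t$ Damping Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-conditioned Matching Pursuit, proposed by Giang-Tran, Shafiee and Ho-Nguyen, lets its Lipschitz estimate shrink by a damping factor $r_t$ at iteration $t$ and accepts every trial point that lowers the objective. Its convex guarantee assumes a bounded level set and $\prod_t r_t>0$. We study how much damping the method tolerates on smooth convex objectives that are only assumed to have a minimizer. If $r_t\ge 1-1/t$ for all large $t$, the objective values converge to the minimum for every compact symmetric dictionary. The rate is $O(t^{-1/5})$ for unit atoms and $O(1/t)$ for the unit sphere, where the method is gradient descent. If instead $\liminf_t t(1-r_t)>1$, which includes every constant factor below one, we construct an objective, depending on the schedule, on which every trial point is accepted and the values stay bounded away from the minimum. This happens for greedy coordinate descent in $\R^5$ and for gradient descent in $\R^8$. Hence the schedules $r_t=1-c/t$ guarantee convergence exactly when $c\le1$.
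\end{abstract}

\section{Introduction}
Given a dictionary $\cA\subset\R^n$, we study the problem
\begin{equation}\label{eq:opt}
\min_{x\in\lin(\cA)} f(x)
\end{equation}
under the following two assumptions.
\begin{assumption}[Symmetric dictionary]\label{ass:A}
The set $\cA$ is compact, contains a nonzero vector, and satisfies $\cA=-\cA$.
\end{assumption}
\begin{assumption}[Smooth convex objective]\label{ass:f}
The function $f:\R^n\to\R$ is convex, $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and \eqref{eq:opt} has a solution $x^\star$.
\end{assumption}

Giang-Tran, Shafiee and Ho-Nguyen \cite{GSH} solve \eqref{eq:opt} without knowing $L$ and without line search. They measure curvature by
\[
\ell(x,y):=\frac{2\,|f(y)-f(x)-\nabla f(x)^\top(y-x)|}{\|y-x\|_2^2},\qquad \ell(x,x):=0.
\]
Their Matching Pursuit method \cite[Algorithms 1 and 3]{GSH} takes an atom $x_{-1}\in\cA$ and damping factors $r_t\in(0,1]$. It sets $x_0\in\argmin_{v\in\cA}\nabla f(x_{-1})^\top v$ and $L_0=\ell(x_{-1},x_0)$, and then iterates
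\begin{equation}\label{eq:alg}
\begin{aligned}
v_t&\in\argmin_{v\in\cA}\nabla f(x_t)^\top v, &
\bar x_{t+1}&=x_t-\frac{\nabla f(x_t)^\top v_t}{L_t\|v_t\|_2^2}\,v_t,\\
L_{t+1}&=\max\{\ell(x_t,\bar x_{t+1}),\,r_tL_t\},\qquad &
x_{t+1}&=\begin{cases}\bar x_{t+1},& f(\bar x_{t+1})<f(x_t),\\ x_t,&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
As in \cite{GSH}, we assume $L_0>0$ throughout. For the coordinate dictionary $\cA_1:=\{\pm e_1,\dots,\pm e_n\}$, the method is greedy coordinate descent. For the Euclidean unit sphere $\cA_2$, it is gradient descent.

The $O(1/t)$ guarantee in \cite{GSH} uses two further hypotheses: the initial level set is bounded, and $r:=\prod_tr_t>0$. The first excludes, for example, underdetermined least squares. The second forces $L_t\ge r\max_{s\le t}L_s$, so one region of high curvature limits all later stepsizes. It is therefore natural to want a schedule that forgets old estimates, such as $r_t\equiv0.99$. Since the method never increases a convex objective, one might expect any schedule to be safe. We show that it is not, and we locate the transition.

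Our contributions are as follows.
\begin{enumerate}[label=$\diamond$,leftmargin=*]
\item Both hypotheses can be relaxed at once. Under Assumptions~\ref{ass:A} and~\ref{ass:f} alone, $f(x_t)\to f(x^\star)$ for a class of schedules that contains those of \cite{GSH} and all those with $r_t\ge1-1/t$ for large $t$. The bounds depend on the initial distance to $x^\star$, and their order is $t^{-1/5}$ for unit atoms and $1/t$ for $\cA_2$ (Theorem~\ref{thm:upper}).
\item Our main result is that the constant $1$ in $1-1/t$ cannot be increased. For each schedule with $\liminf_t t(1-r_t)>1$, there are instances with $\cA_1\subset\R^5$ and with $\cA_2\subset\R^8$ on which every trial point is accepted and $\inf_tf(x_t)>f(x^\star)$ (Theorem~\ref{thm:lower}).
\item The failure needs both an unbounded level set and the simple acceptance test in \eqref{eq:alg}. With a bounded level set, or with a sufficient decrease test, every schedule yields $f(x_t)\to f(x^\star)$ (Theorem~\ref{thm:safe}).
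\end{enumerate}
The examples lie outside the hypotheses of \cite{GSH} and contradict none of its results.

\subsection{Related Works}

\paragraph{Auto-Conditioned Methods.}
Malitsky and Mishchenko \cite{MM} and Li and Lan \cite{LL} obtain convex guarantees from local curvature estimates, with no bound on level sets. The rule in \cite{MM} even lets stepsizes grow geometrically, so fast growth is not harmful in itself. Nondecreasing estimates, which correspond to $r_t\equiv1$, are used in \cite{LLX,YI}. The damped rule \eqref{eq:alg} is from \cite{GSH}, the work closest to ours. To our knowledge, its behavior on unbounded level sets has not been studied.

\paragraph{Matching Pursuit.}
The method goes back to Mallat and Zhang \cite{MZ}. Its $O(1/t)$ bounds for smooth convex objectives involve the radius of a level set \cite{Loc,Ped}. Bounds in terms of the initial distance rest on an idea of DeVore and Temlyakov \cite{DT}: a power of the error times the length of the path is nonincreasing. This gives the exponent $1/5$ for AdaBoost \cite{MRS} and for stepsizes tuned to a known smoothness bound \cite[Theorem~5.2]{Tem}. We use the same potential. Under \eqref{eq:alg} it can increase, and our task is to bound its growth.

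\paragraph{Counterexamples.}
It is classical that simple decrease does not ensure convergence when stepsizes are chosen freely \cite[Section~3.1]{NW}, and Yuan \cite{Yuan} gave a related example for trust regions. It is also known that a sequence with vanishing gradients need not minimize a convex function \cite{AC}. Bolte and Pauwels \cite{BP} build smooth convex functions on which the iterates of standard methods do not converge. In our examples the objective values miss the minimum, and every stepsize is dictated by \eqref{eq:alg}. We obtain the objective by smooth convex interpolation \cite{THG,AM}.

\subsection{Notation and Outline}
We write $\|\cdot\|_\cA$ for the gauge of the convex hull of $\cA$, and $\one=(1,1)\in\R^2$. Section~\ref{sec:frame} derives estimates for \eqref{eq:alg}. Section~\ref{sec:upper} proves the convergence results, and Section~\ref{sec:lower} constructs the counterexamples.

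\section{The Auto-Conditioned Framework}\label{sec:frame}
Let $\Delta_t:=f(x_t)-f(x^\star)$. We stop the method if $\Delta_t=0$, and we only consider iterations before that. At such iterations $\nabla f(x_t)^\top v_t<0$, so we may define
\[
u_t:=\frac{v_t}{\|v_t\|_2},\qquad g_t:=-\nabla f(x_t)^\top u_t,\qquad \ell_t:=\ell(x_t,\bar x_{t+1}),\qquad
\epsilon_t:=\min\Bigl\{1,\max\Bigl\{0,\frac{\ell_t}{L_t}-1\Bigr\}\Bigr\}.
\]
Then $\bar x_{t+1}=x_t+(g_t/L_t)u_t$, and the \emph{excess} $\epsilon_t$ measures how far this step overshoots. We also set
\[
\vartheta_\cA:=\frac{1}{\max_{v\in\cA}\|v\|_2}\ \min_{d\in\lin(\cA),\,\|d\|_2=1}\ \max_{v\in\cA}v^\top d\ \in(0,1].
\]

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:A} and~\ref{ass:f}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $0<L_t\le L$ and $g_t^2\le2L\Delta_t$.
\item The trial point is accepted if and only if $\epsilon_t<1$, and
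\begin{equation}\label{eq:descent}
f(x_t)-f(\bar x_{t+1})=\Bigl(1-\frac{\ell_t}{2L_t}\Bigr)\frac{g_t^2}{L_t},\qquad
\Delta_{t+1}\le\Delta_t-\frac{(1-\epsilon_t)g_t^2}{2L_t}.
\end{equation}
\item We have $\|u_t\|\le1$ and $\vartheta\Delta_t\le g_t\|x_t-x^\star\|$ for $(\|\cdot\|,\vartheta)=(\|\cdot\|_2,\vartheta_\cA)$. If all atoms have unit Euclidean norm, the same holds for $(\|\cdot\|,\vartheta)=(\|\cdot\|_\cA,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Smoothness gives $\ell(\cdot,\cdot)\le L$ and $f(x^\star)\le f(x_t+g_tu_t/L)\le f(x_t)-g_t^2/(2L)$, which yields (i). By convexity, the absolute value in $\ell$ is redundant. This gives the identity in \eqref{eq:descent}, and the rest of (ii) follows. For (iii), let $G$ be the projection of $\nabla f(x_t)$ onto $\lin(\cA)$. Then $\Delta_t\le G^\top(x_t-x^\star)$ and $g_t\ge\vartheta_\cA\|G\|_2$. For unit atoms, $g_t=\max_{v\in\cA}G^\top v$ is the dual atomic norm of $G$.
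\end{proof}

We replace the requirement $\prod_tr_t>0$ by the following one.
\begin{condition}[Harmonic damping]\label{cond}
There is $\varrho\in(0,1]$ such that $\prod_{i=s}^{t-1}r_i\ge\varrho\,\frac{s+1}{t+1}$ for all $0\le s\le t$.
\end{condition}
The schedules of \cite{GSH} satisfy Condition~\ref{cond} with $\varrho=\prod_tr_t$. If $r_t\ge1-1/t$ for all $t\ge t_*\ge2$, then telescoping shows that it holds with $\varrho=\frac13\prod_{i<t_*}r_i$.

Under Condition~\ref{cond} the total excess may be infinite. The next lemma shows that it is summable with the weights that we need. Define
\[
h_t:=\frac{L}{L_t}\ge1,\qquad \tau_t:=1+\sum_{s<t}(1-\epsilon_s)h_s.
\]
\begin{lemma}\label{lem:excess}
Under Assumptions~\ref{ass:A} and~\ref{ass:f} and Condition~\ref{cond}, there is $K\ge1$, depending only on $L/L_0$ and $\varrho$, such that
\[
\tau_t\ge\frac{t+1}{K}\quad\text{for all }t,\qquad \sum_t\epsilon_t\Bigl(\frac{h_t}{\sqrt{\tau_t}}+\frac{h_t^2}{\tau_t}\Bigr)\le K.
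\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Let $E_t:=\sum_{s<t}\epsilon_s$ and $\kappa:=h_0/\varrho$. If $\epsilon_t>0$, then $L_{t+1}\ge(1+\epsilon_t)L_t\ge2^{\epsilon_t}L_t$. Thus $L_{t+1}\ge r_t2^{\epsilon_t}L_t$ in all cases, and Condition~\ref{cond} gives
\begin{equation}\label{eq:h}
1\le h_t\le\kappa(t+1)2^{-E_t},\qquad h_s\ge\varrho\,\frac{s+1}{t+1}\,h_t\quad(s\le t).
\end{equation}
In particular, $E_t\le\log_2(\kappa(t+1))\le t/4-1$ for all $t\ge t_0$, where $t_0$ depends only on $\kappa$. For such $t$, summing over $\lfloor t/2\rfloor\le s<t$ yields
\[
\tau_t\ge\frac{\varrho h_t}{2}\Bigl(\frac t2-E_t\Bigr)\ge\frac{\varrho}{8}(t+1)h_t.
\]
For $t<t_0$ we have $(t+1)h_t\le\kappa t_0^2\le\kappa t_0^2\tau_t$. Hence $(t+1)h_t\le C_0\tau_t$ for all $t$, with $C_0:=\max\{8/\varrho,\kappa t_0^2\}$. This proves the first claim. Together with \eqref{eq:h}, it also gives $h_t^2/\tau_t\le C_0\kappa2^{-E_t}$. The second claim follows because $\epsilon_t=E_{t+1}-E_t\le1$ implies
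\[
\sum_t\epsilon_t2^{-E_t}\le\sum_t\epsilon_t2^{-E_t/2}\le\sqrt2\int_0^\infty2^{-u/2}\,du<5.\qedhere
\]
\end{proof}

\section{General Convergence Guarantees}\label{sec:upper}
\subsection{Harmonic damping}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:A} and~\ref{ass:f} and Condition~\ref{cond} hold. There is a constant $C$, depending only on $L/L_0$ and $\varrho$, such that the iterates of \eqref{eq:alg} satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item For every dictionary, $\Delta_t\le C\vartheta_\cA^{-2}L\|x_0-x^\star\|_2^2\,(t+1)^{-\vartheta_\cA/(4+\vartheta_\cA)}$.
\item If all atoms have unit Euclidean norm, then $\Delta_t\le CL\|x_0-x^\star\|_\cA^2\,(t+1)^{-1/5}$.
\item If $\cA=\cA_2$, then $\Delta_t\le CL\|x_0-x^\star\|_2^2\,(t+1)^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Dividing $f$ by $L$, we may assume $L=1$. Take either pair $(\|\cdot\|,\vartheta)$ from Lemma~\ref{lem:basic}(iii), and define
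\[
\alpha:=\frac2\vartheta,\qquad q:=2\alpha+1,\qquad \Gamma_t:=\|x_0-x^\star\|+\sum_{s<t}h_sg_s,\qquad P_t:=\max_{s\le t}\Delta_s^\alpha\Gamma_s.
\]
Then $g_t\ge\vartheta\Delta_t/\Gamma_t$, so \eqref{eq:descent} gives $\Delta_{t+1}^\alpha\le\Delta_t^\alpha\exp(-(1-\epsilon_t)h_tg_t/\Gamma_t)$. It follows that $\Delta_{t+1}^\alpha(\Gamma_t+(1-\epsilon_t)h_tg_t)\le\Delta_t^\alpha\Gamma_t$. Using $g_t\le\sqrt{2\Delta_t}$, we obtain
\begin{equation}\label{eq:pot}
\Delta_{t+1}^\alpha\Gamma_{t+1}\le\Delta_t^\alpha\Gamma_t+\sqrt2\,\epsilon_th_t\Delta_t^{q/2}.
\end{equation}
For $s\le t$ we have $g_s^2\ge\vartheta^2\Delta_s^{q+1}/P_t^2$. With $g_0^2\le2\Delta_0$, this gives $\Delta_0^{-q}\ge\vartheta^2/(2P_t^2)$. With \eqref{eq:descent}, it gives, for $s<t$,
\[
\Delta_{s+1}^{-q}-\Delta_s^{-q}\ge\frac{\Delta_s-\Delta_{s+1}}{\Delta_s^{q+1}}\ge\frac{\vartheta^2(1-\epsilon_s)h_s}{2P_t^2}.
\]
Summing, we find $\Delta_t^q\le2P_t^2/(\vartheta^2\tau_t)$. Substituting this in \eqref{eq:pot} yields $P_{t+1}\le(1+\alpha\epsilon_th_t/\sqrt{\tau_t})P_t$. By Lemma~\ref{lem:excess}, $P_t\le\exp(\alpha K)\Delta_0^\alpha\Gamma_0$. Finally, $\vartheta\Delta_0\le g_0\Gamma_0\le\sqrt{2\Delta_0}\,\Gamma_0$ gives $\Delta_0\le2\Gamma_0^2/\vartheta^2$. Therefore
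\[
\Delta_t\le\frac{2\exp(K)\Gamma_0^2}{\vartheta^2}\Bigl(\frac{K}{t+1}\Bigr)^{1/q},
\]
which proves (i) and (ii), since $1/q=\vartheta/(4+\vartheta)$.

For (iii), let $R_t:=\|x_t-x^\star\|_2$. At an accepted step, $x_{t+1}=x_t-h_t\nabla f(x_t)$. Convexity and \eqref{eq:descent} give
\[
R_{t+1}^2\le R_t^2-2h_t\Delta_t+h_t^2g_t^2\le R_t^2-2h_t\Delta_{t+1}+\epsilon_th_t^2g_t^2.
\]
Hence $R_{t+1}^2+2(1-\epsilon_t)h_t\Delta_{t+1}\le R_t^2+2\epsilon_th_t^2\Delta_t$. This also holds at a rejected step, where $\epsilon_t=1$. So $W_t:=R_t^2+2\tau_t\Delta_t$ satisfies $W_{t+1}\le(1+\epsilon_th_t^2/\tau_t)W_t$. Since $W_0\le2R_0^2$, Lemma~\ref{lem:excess} gives $\Delta_t\le K\exp(K)R_0^2/(t+1)$.
\end{proof}

\subsection{Arbitrary damping}
The next result uses standard arguments. We include it because it shows what a counterexample must exploit.
\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{ass:A} and~\ref{ass:f} hold, and let $r_t\in(0,1]$ be arbitrary. Then $\Delta_t\to0$ if either
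\begin{enumerate}[label=(\roman*)]
\item the set $\{x\in\lin(\cA):f(x)\le f(x_0)\}$ is bounded, or
\item the acceptance test in \eqref{eq:alg} is replaced by $\ell_t\le\eta L_t$ for a fixed $\eta\in(1,2)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:safe}]
In case (i), fix any $\eta\in(1,2)$. In both cases $\Delta_t$ is nonincreasing. Suppose that its limit $\bar\Delta$ is positive. Since $0<L_t\le L$, we have $\ell_t\le\eta L_t$ infinitely often. These steps are accepted, and the identity in \eqref{eq:descent} shows that $g_t\to0$ along them. By Lemma~\ref{lem:basic}(iii), the iterates are unbounded. This is impossible in case (i).

In case (ii), let $\Gamma_t:=\|x_0-x^\star\|_2+\sum_{s<t}\|x_{s+1}-x_s\|_2$. Every iteration satisfies
\[
\Delta_t-\Delta_{t+1}\ge(1-\eta/2)\,g_t(\Gamma_{t+1}-\Gamma_t)\ge(1-\eta/2)\,\vartheta_\cA\bar\Delta\log(\Gamma_{t+1}/\Gamma_t).
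\]
Summing shows that $\Gamma_t$ is bounded, which is again a contradiction.
\end{proof}

\section{Non-Convergence under Specific Dictionaries}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $r_t\in(0,1]$ satisfy $\liminf_{t\to\infty}t(1-r_t)>1$. Let $\cA$ be $\cA_1\subset\R^5$ or $\cA_2\subset\R^8$. There are an objective $f$ satisfying Assumption~\ref{ass:f} and an atom $x_{-1}\in\cA$ such that, in the run of \eqref{eq:alg}, we have $L_0>0$, every linear subproblem has a unique solution, every trial point is accepted, and
\[
\inf_tf(x_t)>f(x^\star).
\]
\end{theorem}

The following heuristic explains the threshold. Suppose that the error and $L$ are of order one. A step with $\ell_t$ just below $2L_t$ can then travel a distance of order $1/L_t$ while barely lowering $f$. At that distance from $x^\star$, convexity allows the slope to be as small as $L_t$. The method can wait there for order $t$ iterations, while damping lowers its estimate further, and this reduces $f$ by only about $tL_t$. If $tL_t$ decays polynomially, the cycle can repeat forever.

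The difficulty is that smoothness and convexity prevent the gradient from passing directly from size $L_t$ to size one. We insert a bounded number of intermediate steps that amplify it.

We treat both dictionaries together. For $\cA_2$, let $\Pi(y):=y$. For $\cA_1$, let $\Pi(y)$ keep the entry of $y$ with the largest modulus and set the others to zero. We only apply $\Pi$ to nonzero vectors and, for $\cA_1$, only when that entry is unique. In both cases,
\[
\bar x_{t+1}=x_t-\Pi(\nabla f(x_t))/L_t,\qquad y^\top\Pi(y)=\|\Pi(y)\|_2^2\ge\|y\|_2^2/n.
\]

\subsection{Two auxiliary lemmas}
The first lemma is the interpolation theorem of \cite{THG,AM}. We recall a proof that covers infinite families.
\begin{lemma}\label{lem:interp}
Let $(x_t,y_t,f_t)$ be a nonempty family in $\R^n\times\R^n\times\R$ such that, for all $s$ and $t$,
\[
S(s,t):=f_t-f_s+y_s^\top(x_s-x_t)\ge\frac{\|y_s-y_t\|_2^2}{2L}.
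\]
Then there is a convex $f$ with $L$-Lipschitz gradient such that $f(x_t)=f_t$ and $\nabla f(x_t)=y_t$ for all $t$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\Phi(x):=\sup_s\{f_s+y_s^\top(x-x_s)+\|y_s\|_2^2/(2L)\}$. At $\tilde x_t:=x_t-y_t/L$, term $s$ equals
\[
f_t-\frac{\|y_t\|_2^2}{2L}-S(s,t)+\frac{\|y_s-y_t\|_2^2}{2L},
\]
which is largest for $s=t$. So $\Phi$ is proper, closed and convex, and $y_t\in\partial\Phi(\tilde x_t)$. Its Moreau envelope $f(x):=\min_u\{\Phi(u)+\frac L2\|x-u\|_2^2\}$ has the required properties, since for $x=x_t$ the minimum is attained at $\tilde x_t$.
\end{proof}

The second lemma gives a planar sequence that moves by greedy steps, expands at a prescribed rate, and stays in convex position with a large margin.
\begin{lemma}\label{lem:bounce}
Let $\delta\in(0,1)$ and $\theta\in(0,1/12]$. There are $Z_j,w_j\in\R^2$ and $B_j,s_j>0$ for $j\ge1$, with $B_1=1$, such that the following hold, where $Z_0:=0$ and $B_0:=0$.
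\begin{enumerate}[label=(\roman*)]
\item For $j\ge1$, we have $\frac1{2\theta}\le B_{j+1}/B_j\le\frac2\theta$, $\ B_{j+1}/2\le s_j\le B_{j+1}$ and $B_j\le\one^\top Z_j\le2B_j$.
\item For $j\ge1$, one entry of $w_j$ is $-1$, the other lies in $(0,\theta]$, and $Z_{j+1}=Z_j-s_j\Pi(w_j)$.
\item For $i\ge1$ and $j\ge0$ with $j\ne i$, we have $w_i^\top(Z_i-Z_j)\ge c_\delta\,\theta\max\{B_i,B_j\}^{1-\delta}$, where $c_\delta>0$ depends only on $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bounce}]
Let $\psi(B):=\theta(B-\frac12B^{1-\delta})$. For $B\ge1$, both $\psi(B)/B$ and $\psi'(B)$ lie in $[\theta/2,\theta]$. Let $\sigma:=0$ for $\cA_1$ and $\sigma:=1$ for $\cA_2$. Given $B_j$, the expression
\[
\psi(B)+\sigma\psi'(B_j)\bigl(B-\psi(B_j)\bigr)-B_j
\]
is nonpositive at $B=B_j/(2\theta)$ and nonnegative at $B=2B_j/\theta$. Let $B_{j+1}$ be a root between these values. With $e_{(1)},e_{(2)},\dots$ alternating between the two coordinate vectors, put
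\[
Z_j:=B_je_{(j)}+\psi(B_j)e_{(j+1)},\qquad w_j:=\psi'(B_j)e_{(j)}-e_{(j+1)},\qquad s_j:=B_{j+1}-\psi(B_j).
\]
Then (i) holds. The equation for $B_{j+1}$ reads $\psi(B_{j+1})=B_j-\sigma s_j\psi'(B_j)$, which gives (ii).

For (iii), we have
\[
w_i^\top(Z_i-Z_j)\ge\psi(B_j)-\psi(B_i)-\psi'(B_i)(B_j-B_i)=\frac\theta2B_i^{1-\delta}\chi(B_j/B_i),
\]
where $\chi(x):=\delta+(1-\delta)x-x^{1-\delta}$. Indeed, equality holds when $i-j$ is even, and otherwise the left side is larger by $(1+\psi'(B_i))(B_j-\psi(B_j))\ge0$. The ratio $B_j/B_i$ lies in $[0,1/6]\cup[6,\infty)$. On this set, $\chi(x)/\max\{1,x\}^{1-\delta}$ is continuous and positive, and it tends to infinity with $x$. Its infimum is therefore positive.
\end{proof}

\subsection{The escaping path}
Fix an integer $m\ge20$ and a number $\lambda\ge2$, and let $J:=m-5$ and $\delta:=1/m$. The path consists of phases $k=k_0,k_0+1,\dots$, where $k_0$ is large. From now on, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $m$, $\lambda$ and the schedule, but not on $k_0$ or on the phases involved.

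The \emph{outer sequence} $(Z_k,w_k,B_k,s_k)$ is given by Lemma~\ref{lem:bounce} with $\theta=\lambda^{-m}/2$. Let $z_k:=B_k^{1/m}$. For $k\ge1$ and $l\ge0$ with $l\ne k$,
\begin{equation}\label{eq:outer}
\lambda\le z_{k+1}/z_k\le2\lambda,\qquad s_k\asymp z_k^m,\qquad w_k^\top(Z_k-Z_l)\gtrsim\max\{z_k,z_l\}^{m-1}.
\end{equation}
Within phase $k$ we write $z:=z_k$. This phase has its own \emph{inner sequence} $(\hat Z_j,\hat w_j,\hat B_j,\hat s_j)$, given by Lemma~\ref{lem:bounce} with $\theta=1/z$. For distinct $i,j\in\{1,\dots,m\}$, we have $\hat B_j\asymp z^{j-1}$ and hence
\begin{equation}\label{eq:inner}
\hat s_j\asymp z^j,\qquad \hat w_i^\top(\hat Z_i-\hat Z_j)\gtrsim z^{\max\{i,j\}-3}.
\end{equation}

Phase $k$ is specified by vectors $a,a_9,a_{10},\dots,a_J$ and a number $\omega_k>0$. The path first moves by $-\omega_k\Pi(a)$, reaching a point $p_9$. It then follows
\[
p_{j+1}=p_j-\Pi(a_j),\qquad 9\le j\le J,
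\]
and the next phase starts at $p_{J+1}$. We call the last step the \emph{jump}. The points of phase $k$ are the \emph{waiting points} $p_9+\omega\Pi(a)$, $0<\omega\le\omega_k$, followed by $p_9,\dots,p_J$. We set $a(x):=a$ at waiting points and $a(p_j):=a_j$.

\begin{lemma}\label{lem:path}
For $\cA_1\subset\R^5$ and for $\cA_2\subset\R^8$, and for all large $k_0$, one can choose the starting point and the vectors of all phases so that the following hold whenever $0<\omega_k\le z_k^{m-19}$ for all $k\ge k_0$.
\begin{enumerate}[label=(\roman*)]
\item $\|a\|_2\asymp z^9$, $\ 0<\|a_j\|_2\lesssim z^{j+5}$ and $|a_9^\top\Pi(a)|\lesssim z^{16}$.
\item If $9\le i<j\le J$ and $x$ precedes $p_j$ in its phase, then
\[
\min\bigl\{a_j^\top(p_j-x),\ a_i^\top(p_i-p_j),\ a^\top(p_9-p_j)\bigr\}\gtrsim z^{2j+10-m}.
\]
\item If $x$ is a point of phase $k$, and $x'$ is the origin or a point of another phase, then $a(x)^\top(x-x')\gtrsim z^{m+1}$.
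\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:path}]
Since $j\le J$, we have $2j+10-m\le j+5$. So a lower bound of order $z^{j+6}$ suffices in (ii). In (iii), let $l$ be the phase of $x'$, with $l=0$ for the origin, and let $\bar z:=\max\{z_k,z_l\}$. Terms of lower order are absorbed by taking $k_0$ large.

\emph{The coordinate dictionary.} Split the coordinates as $\R^5=\R e\oplus U\oplus V$, where $e$ is a coordinate vector and $U,V$ are coordinate planes. Place the inner sequences and $\one$ in $U$, and the outer sequence in $V$. Start at $Z_{k_0}$, and take
\[
a:=z^9\bigl(-e-\tfrac12\one+\tfrac12w_k\bigr),\qquad
a_j:=\hat s_j\bigl(\hat w_j+\tfrac12w_k\bigr)\quad(j<J),\qquad
a_J:=s_k\bigl(\tfrac12\hat w_J+w_k\bigr).
\]
Each vector has a unique entry of largest modulus. Their images under $\Pi$ are $-z^9e$, $\hat s_j\Pi(\hat w_j)$ and $s_k\Pi(w_k)$, respectively. Thus (i) holds, $p_i-p_j=\hat Z_i-\hat Z_j$ for $i,j\le J$, and every $a_j$ is orthogonal to $\Pi(a)$. By \eqref{eq:inner}, the first two terms in (ii) are $\gtrsim z^9z^{j-3}$. The third is at least $\frac12z^9\hat s_{j-1}\gtrsim z^{j+8}$.

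The moves of phase $k$ other than its jump have total length $O(z^{m-10}+z^{J-1})$. As the $z_k$ grow geometrically, each point of phase $l$ equals $Z_l+O(z_l^J)$. Now $a(x)$ is a scalar $\gtrsim z^9$ times a bounded vector whose $V$-component is $w_k$ or $w_k/2$. Hence \eqref{eq:outer} gives $a(x)^\top(x-x')\gtrsim z^9\bar z^{m-1}$, which proves (iii).

\emph{The sphere: construction.} Here every component of the gradient moves the iterate, so we need more room. Split $\R^8=\R e\oplus U_0\oplus U_1\oplus V$ orthogonally, where $e$ is a unit vector, $U_0,U_1$ are planes and $V=\R^3$. Place the inner sequence of phase $k$ in $U_{k\bmod2}$.

We lift the outer sequence to $V$. Let $\xi_k:=\one^\top Z_k$ and $\zeta_k:=\xi_k^{1-\delta}\asymp z_k^{m-1}$, and put
\[
Y_k:=(Z_k,\zeta_k),\qquad N_k:=(-\beta_k\one,1),\qquad \beta_k:=\frac{\zeta_{k+1}-\zeta_k}{\xi_{k+1}-\xi_k}.
\]
Then $Y_0=0$. For $k\ge1$ we have $\beta_k\in(0,1)$ and
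\begin{equation}\label{eq:chord}
N_k^\top(Y_k-Y_{k+1})=0,\qquad N_k^\top(Y_k-Y_l)\gtrsim\bar z^{m-1}\quad(l\ne k,k+1).
\end{equation}
To see the inequality, let $u:=\xi_{k+1}/\xi_k\in[3,8\lambda^m]$ and $v:=\xi_l/\xi_k\in[0,1/3]\cup[3u,\infty)$. Then
\[
N_k^\top(Y_k-Y_l)=\zeta_k\Bigl[1+\frac{u^{1-\delta}-1}{u-1}(v-1)-v^{1-\delta}\Bigr].
\]
The bracket is positive by strict concavity, because $v\notin[1,u]$. Divided by $\max\{1,v\}^{1-\delta}$, it is continuous and tends to infinity with $v$, uniformly in $u$. This quotient therefore has a positive lower bound, as required.

Start at $Y_{k_0}$, and take
\[
a:=z^9(N_k-e),\qquad a_j:=\hat s_j(\hat w_j+b_j)\quad(j<J),\qquad a_J:=\hat s_J\hat w_J+Y_k-Y_{k+1},
\]
where $b_j:=z^{-3}N_k+(z^{-3}\|N_k\|_2^2-z^{j-J-1})e$. These choices ensure that, for $j<J$,
\begin{equation}\label{eq:tilt}
\|b_j\|_2\lesssim z^{-2},\qquad a^\top a_j=\hat s_jz^{j-J+8},\qquad a^\top a_J=b_j^\top a_J=0.
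\end{equation}
Property (i) follows.

\emph{The sphere: property (ii).} Let $i\ne j$ lie in $\{9,\dots,J\}$ with $i<J$, and put $M:=\max\{i,j\}$. The vector $p_i-p_j$ is $\hat Z_i-\hat Z_j$ plus a vector in the span of $N_k$ and $e$ of norm $O(z^{-2}z^{M-1})$. The latter contributes $O(z^{M-5})$ to the inner product with $\hat w_i+b_i$. So \eqref{eq:inner} gives
\begin{equation}\label{eq:within}
(\hat w_i+b_i)^\top(p_i-p_j)\gtrsim z^{M-3}.
\end{equation}
This handles the second term in (ii). It also handles the first term when $j<J$: passing from $p_9$ to a waiting point changes $(\hat w_j+b_j)^\top(p_j-p_9)$ by at most $\omega_kz^{j-J+8}\le z^{j-6}$. When $j=J$, \eqref{eq:tilt} shows that the first term equals $\hat s_J\hat w_J^\top(\hat Z_J-\hat Z_{i'})$ for some $9\le i'<J$, and this is $\gtrsim z^{2J-3}\ge z^{J+6}$. By \eqref{eq:tilt}, the third term is at least $a^\top a_{j-1}\asymp z^{2j+11-m}$.

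\emph{The sphere: property (iii).} Apart from the displacement $Y_{k+1}-Y_k$, the moves of phase $k$ have total length $O(z^J)$. So each point of phase $l$ equals $Y_l+O(z_l^J)$. There are four cases.

First, let $x=p_J$. Then
\[
a_J^\top(Y_k-Y_l)\ge s_kw_k^\top(Z_k-Z_l)-\zeta_k\zeta_{k+1}\gtrsim z^m\bar z^{m-1},
\]
since $\zeta_k\zeta_{k+1}\lesssim z^{2m-2}$. Replacing $Y_k-Y_l$ by $x-x'$ costs only $O(z^m\bar z^{m-5})$.

Second, let $x\ne p_J$ and $l\ne k+1$. Then $a(x)$ is a scalar $\gtrsim z^9$ times a bounded vector with $V$-component $N_k$ or $z^{-3}N_k$. By \eqref{eq:chord}, the inner product of this bounded vector with $Y_k-Y_l$ is $\gtrsim\bar z^{m-4}$, which dominates the error $O(\bar z^{m-5})$. Hence $a(x)^\top(x-x')\gtrsim z^{m+5}$.

Third, let $x=p_i$ with $i<J$, and let $l=k+1$. Phase $k+1$ does not move in $U_{k\bmod2}$. Therefore
\[
\hat w_i^\top(x-x')=\hat w_i^\top(\hat Z_i-\hat Z_{J+1})\gtrsim z^{J-2}.
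\]
The vector $b_i$ is orthogonal to the jump of phase $k$, and the other moves between $x$ and $x'$ have total length $O(z^{J-1})$. Thus $|b_i^\top(x-x')|\lesssim z^{J-3}$, and $a_i^\top(x-x')\gtrsim z^{J+7}=z^{m+2}$.

Fourth, let $x$ be a waiting point, and let $l=k+1$. Expand $a^\top(x-x')$ over the moves between $x$ and $x'$. By \eqref{eq:tilt}, those of phase $k$ contribute nonnegative terms, one of which is $a^\top a_{J-1}\asymp z^{m+1}$. The waiting move of phase $k+1$ contributes a nonnegative term, since $(N_k-e)^\top(N_{k+1}-e)>0$. Marking the data of phase $k+1$ by primes, each remaining move has $j<J$ and contributes
\[
a^\top a_j'=z^9\hat s_j'\bigl(z_{k+1}^{\,j-J-1}+z_{k+1}^{-3}(N_k-N_{k+1})^\top N_{k+1}\bigr)\ge-O(z^{j+6})\ge-O(z^m).
\]
This completes the proof of (iii).
\end{proof}

\subsection{Realizing the path}
It remains to find an objective on which \eqref{eq:alg} follows this path.

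\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c>1$ such that $r_t\le(1+1/t)^{-c}$ for all large $t$. Choose an integer $m\ge20$ with $(m+1)/c<m-19$, and let $\lambda:=2^{(1+c)m}$. Take the vectors of Lemma~\ref{lem:path}, and call its starting point $x_{-1}$. We make this point an atom at the end of the proof.

\emph{Step 1: the run.} We prescribe vectors $y_t$ and numbers $\ell_t$ for $t\ge-1$, and set
\begin{equation}\label{eq:run}
x_{t+1}:=x_t-\frac{\Pi(y_t)}{L_t},\qquad L_{t+1}:=\max\{\ell_t,r_tL_t\},\qquad d_t:=\Bigl(1-\frac{\ell_t}{2L_t}\Bigr)\frac{\|\Pi(y_t)\|_2^2}{L_t}.
\end{equation}
Here $d_t$ will be the decrease of the objective, and we use the auxiliary values $L_{-1}:=2z_{k_0}^{-m}$ and $r_{-1}:=1/2$. In phase $k$, let $\Lambda:=z^{-m}$. The phase starts with $L_t>\Lambda$ and consists of the following steps.
\begin{enumerate}[label=(\alph*)]
\item As long as $r_tL_t>\Lambda$, take $y_t:=\Lambda a$ and $\ell_t:=0$. Then $L_{t+1}=r_tL_t$.
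\item At the first index $u$ with $r_uL_u\le\Lambda$, take $y_u:=\Lambda a$ and $\ell_u:=\Lambda$. Then $L_{u+1}=\Lambda$. Put $\mu:=\Lambda/L_u\in(0,1)$.
\item Take $y_{u+1}:=(1-\frac34\mu)\Lambda a$ and $\ell_{u+1}:=\Lambda$. Put $t_k:=u+2$, so that $L_{t_k}=\Lambda$.
\item For $j=9,\dots,J$ in turn, take $y_t:=L_ta_j$ and $\ell_t:=(2-z^{-3m})L_t$. Then $L_{t+1}=\ell_t$.
\end{enumerate}
Stage (a) ends because the tail products of the schedule vanish. During and immediately after stage (d), we have $\Lambda\le L_t\le2^m\Lambda$. So the next phase starts above its own target $z_{k+1}^{-m}$, and $L_t\le1$ for all $t$ if $k_0$ is large. All $d_t$ are positive.

\emph{Step 2: waiting is short.} Each phase has at most $m$ steps outside stage (a). For such a step with $t\ge1$, we have $L_{t+1}/L_t\le2\le2^{1+c}(1+1/t)^{-c}$. In stage (a), the ratio is at most $(1+1/t)^{-c}$ for all large $t$. Multiplying these bounds gives
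\[
z_k^{-m}=L_{t_k}\lesssim2^{(1+c)mk}\,t_k^{-c}=\lambda^kt_k^{-c}\lesssim z_kt_k^{-c}.
\]
Thus $t_k\lesssim z_k^{(m+1)/c}$. If $k_0$ is large, then $t_k+1\le z_k^{m-19}$ for all $k\ge k_0$.

Each step in (a)--(c) moves by $-\omega\Pi(a)$ for some $\omega\in(0,1]$. So the run follows a path with $\omega_k\le t_k+1\le z_k^{m-19}$ and $x_{t_k}=p_9$, and Lemma~\ref{lem:path} applies. Moreover, in phase $k$,
\begin{equation}\label{eq:mult}
y_t=\pi_t\,a(x_t)\quad\text{with}\quad\pi_t\asymp z^{-m}.
\end{equation}
By Lemma~\ref{lem:path}(i), we have $\|y_t\|_2\lesssim1$ throughout, $d_t\lesssim z^{18-m}$ in (a)--(c), and $d_t\lesssim z^{-2m}$ in (d). The $d_t$ of phase $k$ therefore sum to $O(1/z_k)$. For large $k_0$, the values
\[
f_t:=1+\sum_{s\ge t}d_s
\]
all lie in $(1,2]$. We add the triple $(x_\star,y_\star,f_\star):=(0,0,0)$ to the family $(x_t,y_t,f_t)$.

\emph{Step 3: interpolation.} We claim that $S(s,t)\gtrsim\|y_s-y_t\|_2^2$ for all $s$ and $t$.

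Suppose first that $s\ne\star$, and that $t$ is $\star$ or belongs to another phase. By \eqref{eq:mult} and Lemma~\ref{lem:path}(iii), $y_s^\top(x_s-x_t)\gtrsim z_{k_0}$, so $S(s,t)\ge1$ for large $k_0$. Also $S(\star,s)=f_s\ge1$. Since the $y_t$ are bounded, the claim holds for these pairs. It remains to consider indices $s<t$ in the same phase $k$, and to bound both $S(s,t)$ and $S(t,s)$.

If $t\le u$, then $y_s=y_t$ and all steps between them belong to (a). Hence $S(s,t)=S(t,s)=0$.

If $t=u+1$, put $Q:=\Lambda^2\|\Pi(a)\|_2^2/L_u$, so that $d_u=(1-\mu/2)Q$. Steps in (a) contribute zero to $S(s,t)$ and nonnegative terms to $S(t,s)$. Therefore
\[
S(s,t)=\tfrac12\mu Q,\qquad S(t,s)\ge d_u-(1-\tfrac34\mu)Q=\tfrac14\mu Q.
\]
Since $\mu\le1$ and $L_u\le1$, we have $\|y_s-y_t\|_2^2\le\mu^2\Lambda^2\|a\|_2^2\lesssim\mu Q$, as needed.

If $t=t_k$, write
\[
S(s,t)=\sum_{i=s}^{u+1}\bigl(y_s^\top(x_i-x_{i+1})-d_i\bigr),\qquad
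S(t,s)=\sum_{i=s}^{u+1}\bigl(d_i-y_t^\top(x_i-x_{i+1})\bigr).
\]
In the first sum, $y_s$ is at least as large a multiple of $a$ as $y_i$. So every term is nonnegative, and the last is at least $d_{u+1}$. In the second sum, write $x_i-x_{i+1}=\omega\Pi(a)$. Then $d_i\ge\frac18\omega\Lambda\|\Pi(a)\|_2^2\asymp\omega\Lambda z^{18}$, whereas $|y_t^\top(x_i-x_{i+1})|\lesssim\omega\Lambda z^{16}$ by Lemma~\ref{lem:path}(i). So every term is at least $d_i/2$. Both sums are thus $\gtrsim d_{u+1}\asymp z^{18-m}$, while $\|y_s-y_t\|_2^2\lesssim z^{28-2m}\le z^{18-m}$.

Finally, let $x_t=p_j$ with $j\ge10$, and put $D:=z^{2j+10-2m}$. By Lemma~\ref{lem:path}(i), $\|y_s-y_t\|_2^2\lesssim D$. Since $f_s>f_t$, Lemma~\ref{lem:path}(ii) and \eqref{eq:mult} give $S(t,s)\ge y_t^\top(x_t-x_s)\gtrsim D$. In the other direction,
\[
S(s,t)=\begin{cases}
y_s^\top(p_i-p_j)-(f_s-f_t),& x_s=p_i,\\
S(s,t_k)+y_s^\top(p_9-p_j)-(f_{t_k}-f_t),& s<t_k.
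\end{cases}
\]
Here $S(s,t_k)\ge0$ by the previous case, and the inner products are $\gtrsim D$ by Lemma~\ref{lem:path}(ii). The subtracted terms involve only stage (d), so they are $O(z^{-2m})$. Hence $S(s,t)\gtrsim D$, and the claim is proved.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:interp}, for some finite $L$ there is a convex $f$ with $L$-Lipschitz gradient that interpolates the family. Since $\nabla f(0)=0$, its minimum is $f(0)=0$. By \eqref{eq:run}, $\ell(x_t,x_{t+1})=\ell_t$ and $f(x_{t+1})<f(x_t)$. By induction, iteration \eqref{eq:alg} started from $(x_0,L_0)$ reproduces the run and accepts every trial point, while $f(x_t)>1$ for all $t$. Each linear subproblem has the unique solution $-\Pi(y_t)/\|\Pi(y_t)\|_2$.

It remains to match the initialization. Step $-1$ belongs to stage (b), so $L_0=\ell(x_{-1},x_0)>0$. Let $o:=(x_{-1}+x_0)/2$ and $\rho:=\|x_0-x_{-1}\|_2/2$, and replace $f$ by $x\mapsto\rho^{-2}f(o+\rho x)$. This change of variables preserves $\ell$ and commutes with \eqref{eq:alg}. It maps $x_{-1}$ to the atom $\Pi(y_{-1})/\|\Pi(y_{-1})\|_2$. It maps $x_0$ to the opposite atom, which is the unique solution of the initial linear subproblem. The error on the new instance exceeds $\rho^{-2}$ at every iteration.
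\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the threshold, including its boundary case.
\begin{corollary}\label{cor}
Let $c\ge0$, and let $r_t\in(0,1]$ satisfy $r_t=1-c/t$ for all large $t$. Then \eqref{eq:alg} yields $f(x_t)\to f(x^\star)$ on every instance that satisfies Assumptions~\ref{ass:A} and~\ref{ass:f} and has $L_0>0$ if and only if $c\le1$. The same equivalence holds when the dictionary is fixed to be $\cA_1\subset\R^5$ or $\cA_2\subset\R^8$.
\end{corollary}

Theorem~\ref{thm:lower} also limits what can be proved when level sets are bounded. Given a horizon $T$, take a ball containing $x^\star$ and $x_{-1},\dots,x_T$, and add to $f$ the squared distance to this ball, multiplied by $L/2$. The new objective is convex and $2L$-smooth, has bounded level sets, and produces the same iterates and errors up to time $T$. So for the schedules of Theorem~\ref{thm:lower}, no error bound that depends only on $t$, the schedule, $\cA$, $L$, $L_0$ and $\|x_0-x^\star\|_2$ can tend to zero, even over objectives with bounded level sets.

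We do not classify the schedules that satisfy neither Condition~\ref{cond} nor the hypothesis of Theorem~\ref{thm:lower}, such as those for which $t(1-r_t)$ decreases slowly to $1$.

\end{document}
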